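# A Short Proof of Posterior Contraction for the Graph-Smoothed Bayesian Black-Box Shift Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, target class probabilities are inferred from the predictions of a fixed classifier whose confusion matrix is also unknown. Kimura (2025) places graph-based priors on both unknowns and states that the joint posterior contracts at rate $N^{-1/2}$, where $N$ is the total sample size. We give a self-contained proof that uses a quadratic bound on relative entropy, one Gaussian integral and Jensen's inequality. It yields a finite-sample bound on the posterior mean squared error that holds for every data set. The printed theorem needs two corrections: the multiplier of $N^{-1/2}$ must diverge, and each sample must form a non-vanishing fraction of $N$. We prove that both are necessary, so the rate is established in exactly the cases where it is true.

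## 1 Introduction

A classifier is often applied to a population whose class frequencies differ from those of its training data. If the feature distribution within each class is unchanged, the new frequencies can be recovered without new labels. The Black-Box Shift Estimator (BBSE) does this by solving a linear system in the classifier's confusion matrix [1].

The graph-smoothed Bayesian version of Kimura [2], GS-B³SE, returns a posterior over both the frequencies and the matrix. Its main statistical guarantee is contraction at rate $N^{-1/2}$ [2, Theorem 1]. That result follows an identifiability lemma, a support lemma and a consistency argument based on exponential tests. Its proof then develops local asymptotic normality and invokes a Gaussian limit for the posterior, which is the Bernstein–von Mises theorem.

We show that the rate can be read directly from Bayes' formula. The data are $K+1$ multinomial samples, and we use their probability vectors as coordinates. In these coordinates the likelihood lies below a Gaussian function everywhere and above another one near the truth. The numerator and denominator of Bayes' formula then carry the same volume factor, which cancels.

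**Contributions.** i) We prove the contraction theorem without tests, Fisher information, a central limit theorem or a preliminary consistency result (in Section 5). ii) The same argument bounds the posterior second moment in finite samples and allows very unequal sample sizes (Theorem 1). iii) We show that the statement printed in [2] is false if read literally, and we determine exactly when the $N^{-1/2}$ rate holds (Proposition 1).

## 2 Related Literature

**Classical estimators under label shift.** Lipton et al. [1] bound the error of BBSE by perturbing its linear system, and our Eq. (8) is a perturbation bound of that kind. Li et al. [3] construct finite-sample confidence regions from the same system. Neither work concerns a posterior.

**Bayesian approaches.** The multinomial likelihood used here appears in Datta et al. [4] and in Ziegler and Czyż [5], who prove consistency of the posterior mode. For a generalization of it, Fiksel et al. [6] prove posterior consistency and asymptotic normality. They also give a finite-sample concentration bound, with a prior-mass condition verified at level $(\log N)/N$.

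**Parametric posterior contraction.** The usual route to a root-$N$ rate is the Bernstein–von Mises theorem, whose textbook proof combines tests with a local likelihood expansion [7, Chapter 10]. Brunel [8] proves a version by convex analysis, but it requires a log-concave prior, and Eq. (6) below is not log-concave. Ghosal et al. [9] remove logarithmic factors from test-based bounds by comparing the prior masses of nested neighbourhoods. Our cancellation of volumes is an instance of that idea.

**Direct posterior inequalities.** The closest work in method is Diaconis and Freedman [10]. For a single multinomial, they use relative entropy to obtain posterior concentration bounds valid for every sample sequence, and we adopt this viewpoint. Passing from an exponential posterior moment to a risk bound by Jensen's inequality is also standard; see, for example, Zhang and Gao [11].

**Positioning of this work.** The ingredients are classical, and the integral estimate is a crude form of Laplace's method. Our contribution is to arrange them into a short, complete proof for this model. No result from the works above is used in the proofs.

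## 3 Preliminaries

**Problem Setting.** Fix $K\ge2$ classes. Let $q$ be the vector of target class probabilities. Let $C$ be the column-stochastic matrix whose entry $C_{j,i}$ is the probability of predicting $j$ on class $i$. As in [2], the true pair $(q_0,C_0)$ has strictly positive entries and $\det C_0\ne0$. Error is measured by
$$
\rho=\|q-q_0\|_2+\|C-C_0\|_F .
$$
We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the true pair.

**Black-Box Shift Estimator.** Under label shift, predictions on target inputs have distribution $Cq$. The observations are independent count vectors
$$
N_i^S\sim\mathrm{Multi}(n_i^S,C_{:,i})\quad(1\le i\le K),\qquad \tilde N\sim\mathrm{Multi}(n',Cq),
$$
with all sample sizes at least one. BBSE replaces $C$ and $Cq$ by empirical frequencies and solves for $q$.

**Graph-Smoothed Prior.** Let $L$ be the Laplacian of a connected weighted graph on the labels. It is positive definite on $\mathcal H=\{v\in\mathbb R^K:\mathbf 1^\top v=0\}$. The prior $\Pi$ of [2] sets $q=\mathrm{softmax}(\theta)$ and $C_{:,i}=\mathrm{softmax}(\phi_i)$. Given the precisions $\tau_q$ and $\tau_C$, the log-odds are independent Gaussian vectors in $\mathcal H$:
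$$
\theta\sim\mathcal N\big(0,(\tau_qL)^\dagger\big),\qquad \phi_i\sim\mathcal N\big(0,(\tau_CL)^\dagger\big).
$$
The precisions have independent $\mathrm{Gamma}(a_q,b_q)$ and $\mathrm{Gamma}(a_C,b_C)$ laws, in shape–rate form. Fixed positive precisions are also allowed.

## 4 Methodology

We treat the target sample as one more column. Put
$$
(p_i,n_i)=(C_{:,i},\,n_i^S)\quad(1\le i\le K),\qquad (p_{K+1},n_{K+1})=(Cq,\,n'),
$$
and let $N=\sum_i n_i$ and $n=\min_i n_i$. The vector $p=(p_1,\dots,p_{K+1})$ lies in $\mathcal A^{K+1}$, where $\mathcal A=\{v\in\mathbb R^K:\mathbf 1^\top v=1\}$. This affine space has dimension $d=K^2-1$, and densities of $p$ refer to its Lebesgue measure.

Let $p_i^0$ be the true value of $p_i$, and let $\hat p_i$ be the empirical frequency vector of sample $i$. Up to a factor depending only on the data, the likelihood is $e^{-S}$, so
$$
d\Pi(\,\cdot\mid\text{data})=\frac{e^{-S}\,d\Pi}{\int e^{-S}\,d\Pi},\qquad S=\sum_{i=1}^{K+1}n_i\,\mathrm{KL}(\hat p_i\,\|\,p_i).
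$$
We compare $S$ with the weighted squared errors of the parameter and of the data:
$$
D^2=\sum_{i=1}^{K+1}n_i\|p_i-p_i^0\|_2^2,\qquad T^2=\sum_{i=1}^{K+1}n_i\|\hat p_i-p_i^0\|_2^2 .
$$
The only fact needed about the sampling distribution is the binomial variance, which gives
$$
\mathbb E_0T^2=\sum_{i=1}^{K+1}\sum_{j=1}^Kp^0_{ij}(1-p^0_{ij})\le K+1. \tag{1}
$$

## 5 Theory

All proofs are in Appendix A. The first lemma contains everything we use about the prior.

**Lemma 1.** *There are constants $\eta>0$ and $0<\alpha\le\beta<\infty$, depending only on $(q_0,C_0)$ and $\Pi$, such that on*
$$
U=\{p\in\mathcal A^{K+1}:\ \|p_i-p_i^0\|_2\le\eta\ \text{ for all } i\}
$$
*every entry of $p$ is at least $\eta$, and the prior law of $p$ has a density between $\alpha$ and $\beta$.*

The second lemma contains everything we use about the likelihood.

**Lemma 2.** *If $u$ and $v$ are probability vectors and $v$ has positive entries, then*
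$$
\tfrac12\|u-v\|_2^2\le\mathrm{KL}(u\,\|\,v)\le\frac{\|u-v\|_2^2}{\min_jv_j}.
$$
*Consequently,*
$$
S\ge\frac{D^2}{4}-\frac{T^2}{2}\quad\text{everywhere},\qquad S\le\frac2\eta\,(D^2+T^2)\quad\text{on }U. \tag{2}
$$

The lower bound on $S$ is global, which is why no tests are needed. The two lemmas give the main result.

**Theorem 1.** *There is a constant $A<\infty$, depending only on $(q_0,C_0)$ and $\Pi$, with the following property. Whenever $n\ge A\log N$, every data set satisfies*
$$
\mathbb E[\rho^2\mid\text{data}]\le\frac{A\,(1+T^2)}{n}, \tag{3}
$$
*and for every $M>0$,*
$$
\mathbb E_0\,\Pi\big(\rho>M/\sqrt n\ \big|\ \text{data}\big)\le\frac{A(K+2)}{M^2}. \tag{4}
$$
*In particular, if $N\to\infty$ and $\liminf n/N>0$, the posterior contracts at rate $N^{-1/2}$:*
$$
\Pi\big(\rho>M_N/\sqrt N\ \big|\ \text{data}\big)\xrightarrow{\ \mathbb P_0\ }0\qquad\text{for every }M_N\to\infty. \tag{5}
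$$

Eq. (5) is the standard meaning of a contraction rate. Eqs. (3) and (4) also cover a small labelled sample paired with a much larger unlabelled one. Unlike Eq. (5), the moment bound controls the posterior mean and variances.

**Corollary 1.** *If $n\ge A\log N$, then*
$$
\mathbb E_0\Big[\big\|\mathbb E[q\mid\text{data}]-q_0\big\|_2^2+\sum_{i=1}^K\mathrm{Var}(q_i\mid\text{data})\Big]\le\frac{A(K+2)}{n}.
$$

Theorem 1 of [2] asserts Eq. (5) with an arbitrary *fixed* $M$ in place of $M_N$. Its only conditions on the sample sizes are $N\to\infty$ and $\min_i n_i^S\to\infty$. The next result, which is not used in proving our Theorem 1, shows that neither feature can be kept.

**Proposition 1.** *Let $N\to\infty$.*

*i) For every fixed $M>0$ there is $c>0$ such that, for all large $N$ and all allocations of the sample sizes,*
$$
\mathbb P_0\Big(\Pi\big(\rho>M/\sqrt N\mid\text{data}\big)\ge c\Big)\ge\tfrac12 .
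$$

*ii) If $n/N\to0$, then $M_N=(N/n)^{1/4}\to\infty$ and $\Pi(\rho>M_N/\sqrt N\mid\text{data})\to1$ in $\mathbb P_0$-probability.*

Thus the fixed-$M$ statement fails for every $M$ and every admissible true pair. The error in [2] comes just after the Gaussian limit, which leaves positive mass outside every fixed ball. Part ii) applies, for example, to $n_i^S=m$ and $n'=m^2$, which the hypotheses of [2] permit. Applying it along subsequences and using Theorem 1, we conclude that **Eq. (5) holds if and only if $\liminf n/N>0$.**

## 6 Interpretation via Information Geometry

Our proof works in the mixture coordinates $p$, whereas [2] expands the likelihood in the exponential coordinates $(\theta,\phi)$. In mixture coordinates the Hessian of negative entropy is $\mathrm{diag}(1/p_{ij})$, which dominates the identity on the whole simplex. This is the source of the global bound in Eq. (2).

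We do not use the separate claim [2, Theorem 2] that, for fixed $C$ and target histogram $\hat r$, the function $F(q)=n'\,\mathrm{KL}(\hat r\,\|\,Cq)+\frac{\tau_q}2\theta^\top L\theta$ is geodesically convex in the Fisher–Rao metric. That claim fails for the Levi-Civita Hessian. Take $K=2$, $\hat r=(\frac12,\frac12)$, and $C$ with diagonal entries $\frac34$. Along the unit-speed geodesic $q(s)=(\sin^2\frac s2,\cos^2\frac s2)$, the divergence is
$$
g(s)=-\tfrac12\log\big(1-\tfrac14\cos^2s\big),\qquad\text{with}\qquad g''(s)=\frac{2-14\cos2s}{(7-\cos2s)^2}.
$$
Here $g''(\pi/6)=-20/169$. The penalty does not depend on $n'$, so the second derivative of $F$ at this point is negative for large $n'$.

## 7 Conclusion

The $N^{-1/2}$ contraction of GS-B³SE follows from comparing the likelihood with two Gaussian functions. The argument gives a finite-sample moment bound and covers every sequence of sample sizes for which that rate is true. It applies unchanged to any proper prior with a positive continuous density near $(q_0,C_0)$.

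**Limitations and future work.** i) We do not optimize the dependence of $A$ on $K$ or on the graph, and we make no claim about the factor $1/\lambda_2(L)$ in [2, Corollary 1]. ii) When $n<A\log N$, Proposition 1 rules out the rate $N^{-1/2}$, but we do not determine whether a slower rate holds.

## Appendix A. Proofs

**Proof for Lemma 1.** After the precisions are integrated out, the density of $(\theta,\phi_1,\dots,\phi_K)$ on $\mathcal H^{K+1}$ is proportional to
$$
\Big(b_q+\tfrac12\theta^\top L\theta\Big)^{-a_q-\frac{K-1}2}\Big(b_C+\tfrac12\sum_{i=1}^K\phi_i^\top L\phi_i\Big)^{-a_C-\frac{K(K-1)}2}. \tag{6}
$$
This is positive and continuous, as is the Gaussian density obtained with fixed precisions. Softmax is a diffeomorphism from $\mathcal H$ onto the open simplex, with the centred logarithm as its inverse.

The map $(q,C)\mapsto p=(C,Cq)$ is a diffeomorphism between the open subsets of $\mathcal A^{K+1}$ on which $\det C\neq0$. Its inverse is given by $q=C^{-1}p_{K+1}$, which lies in $\mathcal A$ because $\mathbf 1^\top C^{-1}=\mathbf 1^\top$. Since $C$ is part of $p$, no pair with singular $C$ is mapped near $p^0$.

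Hence $p$ has a positive continuous density near $p^0$. All entries of $p^0$ are positive, so any sufficiently small $\eta$ works, by compactness of $U$. ∎

**Proof for Lemma 2.** We have $\mathrm{KL}(u\,\|\,v)=\sum_jf_j(u_j)$, where $f_j(t)=t\log(t/v_j)-t+v_j$ and $0\log0=0$. For $t\in[0,1]$,
$$
\tfrac12(t-v_j)^2\le f_j(t)\le(t-v_j)^2/v_j .
$$
The left inequality holds because $f_j(v_j)=f_j'(v_j)=0$ and $f_j''(t)=1/t\ge1$. The right one follows from $\log x\le x-1$. Summing over $j$ proves the first claim.

Next, the inequality $\|x+y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$ gives
$$
\tfrac12D^2-T^2\le\sum_in_i\|\hat p_i-p_i\|_2^2\le2(D^2+T^2).
$$
Eq. (2) follows, since all entries of $p$ are at least $\eta$ on $U$. ∎

**Proof for Theorem 1.** Put $z_i=\sqrt{n_i}\,(p_i-p_i^0)$, so that $z\in\mathcal H^{K+1}\cong\mathbb R^d$ and $D=\|z\|_2$. By Lemma 1, the prior density of $z$ on the image of $U$ lies between $\alpha V$ and $\beta V$, where
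$$
V=\prod_{i=1}^{K+1}n_i^{-(K-1)/2}\ge N^{-d/2}.
$$
Outside $U$ we have $D^2>n\eta^2$, so $\{D\le\eta\}\subset U$. Take $A\ge4d/\eta^2$. Then $n\ge A\log N$ gives $e^{-D^2/8}\le N^{-d/2}\le V$ outside $U$. Writing $\omega_d$ for the volume of the unit ball in $\mathbb R^d$, we obtain
$$
\frac{\int e^{-D^2/8}\,d\Pi}{\Pi(D\le\eta)}\le\frac{\beta V\int_{\mathbb R^d}e^{-\|z\|_2^2/8}\,dz+V}{\alpha V\omega_d\eta^d}=\frac{\beta(8\pi)^{d/2}+1}{\alpha\,\omega_d\eta^d}=:R .
$$
The constant $R$ does not depend on the sample sizes.

Now insert Eq. (2) into Bayes' formula, restricting the denominator to $\{D\le\eta\}$:
$$
\mathbb E\big[e^{D^2/8}\mid\text{data}\big]=\frac{\int e^{D^2/8-S}\,d\Pi}{\int e^{-S}\,d\Pi}\le\frac{e^{T^2/2}\int e^{-D^2/8}\,d\Pi}{e^{-2\eta-2T^2/\eta}\;\Pi(D\le\eta)}\le R\,e^{2\eta+(1/2+2/\eta)T^2}.
$$
By Jensen's inequality,
$$
\mathbb E[D^2\mid\text{data}]\le8\log R+16\eta+(4+16/\eta)\,T^2. \tag{7}
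$$

It remains to return to $(q,C)$. We have
$$
C_0(q-q_0)=(p_{K+1}-p_{K+1}^0)-(C-C_0)q .
$$
Here $\|q\|_2\le1$, and both $\|p_{K+1}-p^0_{K+1}\|_2$ and $\|C-C_0\|_F$ are at most $D/\sqrt n$. Therefore, for every $(q,C)$,
$$
\rho\le\big(1+2\|C_0^{-1}\|_2\big)\,D/\sqrt n. \tag{8}
$$
Eqs. (7) and (8) give Eq. (3) for $A$ large enough. Markov's inequality and Eq. (1) then give Eq. (4).

Finally, if $N\to\infty$ and $\liminf n/N>0$, then $n\ge A\log N$ eventually. Taking $M=M_N\sqrt{n/N}\to\infty$ in Eq. (4) proves Eq. (5). ∎

**Proof for Corollary 1.** The expression in brackets equals $\mathbb E[\|q-q_0\|_2^2\mid\text{data}]$, which is at most $\mathbb E[\rho^2\mid\text{data}]$. Apply Eqs. (3) and (1). ∎

**Proof for Proposition 1.** Since $Cq-C_0q_0=(C-C_0)q+C_0(q-q_0)$ and $\|C_0\|_2\le\sqrt K$, we have $\|p_i-p_i^0\|_2\le\sqrt K\rho$ for every $i$. Choose $k$ with $n_k=n$. Let $\epsilon>0$, put $s=\sqrt K\epsilon$, and suppose that $s<h\le\eta$. Define
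$$
U_1=U\cap\{\|p_k-p_k^0\|_2\le s\},\qquad U_2=U\cap\{s<\|p_k-p_k^0\|_2\le h\}.
$$
Then $\rho\le\epsilon$ implies $p\in U_1$, and $p\in U_2$ implies $\rho>\epsilon$.

The likelihood $e^{-S}$ is a product with one factor for each $p_i$. Its $k$-th factor is at most $1$ on $U_1$. By Lemma 2, that factor is at least $e^{-2(nh^2+T^2)/\eta}$ on $U_2$. The product sets $U_1$ and $U_2$ differ only in their $k$-th component. After we bound the prior density by $\beta$ on $U_1$ and by $\alpha$ on $U_2$, the integrals over the other components cancel, leaving
$$
\frac{\Pi(\rho>\epsilon\mid\text{data})}{\Pi(\rho\le\epsilon\mid\text{data})}\ge\frac\alpha\beta\Big[\Big(\frac hs\Big)^{K-1}-1\Big]e^{-2(nh^2+T^2)/\eta}. \tag{9}
$$

For i), take $\epsilon=M/\sqrt N$ and $h=2s$. Then $h\le\eta$ for large $N$, and $nh^2\le4KM^2$. By Eq. (1), the event $T^2\le2(K+1)$ has probability at least $\frac12$. On this event the right side of Eq. (9) is bounded below by a positive constant independent of the sample sizes.

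For ii), take $\epsilon=M_N/\sqrt N$ and $h=\eta/\sqrt n$. Then $nh^2=\eta^2$ and $h/s=\eta M_N/\sqrt K\to\infty$. By Eq. (1), $T^2$ is bounded in probability, so the right side of Eq. (9) tends to infinity in probability. ∎
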